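# The single-item lot sizing problem under energy constraints: subcontracting, general linear costs and the limits of tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *energy-LSP*, a lot sizing problem over $T$ periods in which machine start-ups and production share a limited amount of energy in each period. Rapine, Penz, Gicquel and Akbalik solved two special cases in time $O(T\log T)$, for non-speculative costs and without subcontracting. They asked whether these two restrictions can be lifted, and whether the problem is polynomial when both activities consume energy. We answer both questions.

Assume that at most one activity consumes energy in each period. Assume also that the stationary concave start-up cost is linear, or that the number of start-ups allowed by the energy limit is non-increasing over time. With non-speculative production costs, we handle uncapacitated subcontracting in time $O(T\log T)$. The previous bound, without energy constraints, was $O(T^3)$. With arbitrary non-negative linear costs and capacitated subcontracting, we obtain $O(T\log^2T)$.

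When both activities consume energy, we prove that the problem is NP-hard, even if all energy parameters are stationary and only holding costs are charged.

**Keywords:** lot sizing; energy constraints; capacity acquisition; subcontracting; polynomial time algorithm; NP-hardness.

## 1 Introduction

A plant whose energy supply is capped in each period must divide it between bringing machines into operation and running them. Starting more machines raises future capacity, but may reduce current output. The *energy-LSP* of Rapine et al. [2018a] models this trade-off for one item and identical parallel machines.

Their main result (their Theorem 2) is an $O(T\log T)$ algorithm for two cases. In the first, start-ups consume no energy and their cost is concave. In the second, production consumes no energy and the start-up cost is linear. Both cases require non-speculative production costs and exclude subcontracting. The authors ask whether a low complexity can be kept with subcontracting or more general costs. They also ask whether a polynomial algorithm exists when both activities consume energy.

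This paper makes three contributions. The algorithms of the first one rely on two assumptions, which hold in both of the above cases.

* **(A1)** In each period, at most one of the two activities consumes energy.
* **(A2)** The start-up cost is linear, or the number of start-ups allowed by the energy limit is non-increasing over time.

First, we extend the theorem of Rapine et al. under (A1) and (A2). For non-speculative production costs, we add uncapacitated subcontracting and keep the bound $O(T\log T)$ (Theorem 1). This also improves the $O(T^3)$ algorithm of Atamtürk and Hochbaum [2001], which has no energy constraints. For arbitrary non-negative linear costs and capacitated subcontracting, we obtain $O(T\log^2T)$ (Theorem 4). Both algorithms allow the capacity of a machine to vary over time.

Second, we settle the case where both activities consume energy. It is NP-hard, even with stationary energy parameters, a single positive demand and holding costs only (Theorem 2). A fast algorithm still exists if the energy limits may be exceeded by less than the consumption of one start-up (Theorem 3). That algorithm requires stationary consumption rates and machine capacity, a linear start-up cost, non-speculative costs and no subcontracting.

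Third, we show that (A2) cannot be dropped either, unless P = NP (Theorem 5).

Section 2 reviews related work and Section 3 states the model. Section 4 treats subcontracting, and Section 5 the case of two energy-consuming activities. Section 6 considers more general costs and Section 7 concludes. The implementation behind Theorem 4 is given in the Appendix.

## 2 Literature review

With fixed capacities and linear costs, lot sizing is solvable in time $O(T\log T)$ [Ahuja and Hochbaum, 2008]. Atamtürk and Hochbaum [2001] make the capacity a decision variable with a concave cost. Their $O(T^3)$ bound holds for non-speculative linear production and subcontracting costs. Rapine et al. [2018a] reach $O(T\log T)$ without subcontracting. We reuse two of their ideas: energy limits can be turned into additional production bounds, and only the breakpoints of the optimal cost need to be examined.

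Rapine et al. [2018b] study a richer model, with setup costs, time-dependent start-up costs, and a cost and an energy consumption for keeping machines on. They show that this model is NP-hard. For $M$ machines and stationary energy parameters, they give an $O(M^6T^6)$ algorithm, and an $O(M^5T^4)$ algorithm when setup and reservation costs are null. These bounds are polynomial in $M$, but not in $\log M$. To our knowledge, the complexity of the original model has remained open. Theorem 2 shows that a bound polynomial in the input length is impossible, unless P = NP.

Several of our tools come from other fields. Property 2 is an instance of the greedy theorem of Edmonds [1970]. In Section 4 we cut sliding windows at a pivot, as Wang [2023] does for convex hulls. Section 6.1 adapts the tree and the simultaneous search of Overmars and van Leeuwen [1981], which Agarwal et al. [2019] extended to pseudo-lines. Related sequences of hulls arise in isotonic regression [Henzi et al., 2020]. In our setting the energy bounds make the functions piecewise linear, and we need a weighted sum of all the successive envelopes. Finally, Property 6 follows the argument used by Terras [1976] to prescribe the parities of a $3x+1$ trajectory.

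## 3 Problem formulation

All parameters are non-negative, and $U_t>0$.

| Parameter | Meaning |
|---|---|
| $d_t$ | demand in period $t$, with $D_t=d_1+\dots+d_t$ |
| $U_t$ | capacity of one machine |
| $c_t,\ h_t$ | unit production and holding costs |
| $b_t,\ B_t$ | unit cost and capacity (possibly infinite) of subcontracting |
| $f(y)$ | cost of $y$ start-ups in a period: concave, non-decreasing, $f(0)=0$ |
| $p_t,\ w_t$ | energy used by one unit produced and by one start-up |
| $E_t$ | available energy |

In period $t$ we start $y_t$ machines, have $m_t$ machines on, produce $x_t$, subcontract $z_t$ and store $s_t$. With $s_0=m_0=0$, the problem reads

$$
\begin{aligned}
\min\ &\textstyle\sum_{t=1}^T\big(f(y_t)+c_tx_t+b_tz_t+h_ts_t\big)\\
\text{s.t. }\ &s_{t-1}+x_t+z_t=s_t+d_t &&(1)\\
&x_t\le U_tm_t &&(2)\\
&p_tx_t+w_ty_t\le E_t &&(3)\\
&m_t=m_{t-1}+y_t &&(4)\\
&x_t,s_t\ge0,\quad 0\le z_t\le B_t,\quad y_t\in\mathbb Z_+ &&(5)
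\end{aligned}
$$

The model of Rapine et al. [2018a] is the case $U_t=U$, $B_t=0$. It allows machines to be switched off, but this is never useful. We may assume that $s_T=0$, and that at most $\bar M=\lceil D_T/\min_tU_t\rceil$ machines are started.

Let $\tilde c_t=c_t+\sum_{u\ge t}h_u$ and $\tilde b_t=b_t+\sum_{u\ge t}h_u$. The operating cost equals $\sum_t(\tilde c_tx_t+\tilde b_tz_t)-\sum_th_tD_t$, and we ignore the last sum, which is constant. Production costs are *non-speculative* if $\tilde c_t$ is non-increasing.

We read $E_t/0$ as $+\infty$. Assumption (A1) means that $p_tw_t=0$ for all $t$. Assumption (A2) means that $f$ is linear or $\lfloor E_t/w_t\rfloor$ is non-increasing. In running times, an arithmetic operation, a rounding or an evaluation of $f$ takes constant time.

## 4 Capacity acquisition with subcontracting

We assume (A1) and (A2) throughout this section. Sections 4.1 and 4.2 make no further assumption on the costs.

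### 4.1 Preliminaries

Under (A1), constraint (3) splits into $x_t\le E_t/p_t$ and $y_t\le n_t$, where $n_t=\min\{\lfloor E_t/w_t\rfloor,\bar M\}$. Let $N_t=n_1+\dots+n_t$, and decrease $\bar M$ to $N_T$ if $N_T<\bar M$.

**Property 1** *Among the plans that start $M$ machines in total, it is optimal to take $m_t=\min\{M,N_t\}$ for all $t$.*

**Proof.** This schedule $y^*$ maximizes every $m_t$. If $f$ is linear, all schedules have the same start-up cost.

Otherwise $n_t$ is non-increasing, and so is $y_t^*$. The first $k$ terms of $y^*$ sum to $\min\{M,N_k\}$, which bounds the sum of any $k$ terms of any admissible schedule $y$. Hence $y^*$ majorizes $y$, and concavity gives $\sum_t f(y_t^*)\le\sum_t f(y_t)$. □

For $N_{t-1}\le M\le N_t$, the start-up cost is therefore
$$g(M)=\sum_{u<t}f(n_u)+f(M-N_{t-1}),$$
which is concave on this range. The production capacity of period $t$ is
$$K_t(M)=U_t\min\{M,G_t\},\qquad G_t=\min\{\bar M,\ N_t,\ E_t/(p_tU_t)\}.$$
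We now regard $M$ as a real parameter in $[0,\bar M]$. If $\bar M=0$, Property 2 below solves the problem, so we assume $\bar M>0$.

### 4.2 Structure of an optimal solution

Each period $t$ has a production *source*, of cost $\tilde c_t$ and capacity $K_t(M)$. If $B_t>0$, it also has a subcontracting source, of cost $\tilde b_t$ and constant capacity $\min\{B_t,D_T\}$. Number the $L\le2T$ sources so that their costs satisfy $\theta_1\le\dots\le\theta_L$. We denote the period of source $e$ by $t_e$ and its capacity by $k_e(M)$.

**Definition 1** *At level $j\in\{0,\dots,L\}$, the sources $e\le j$ are open. The shortage at level $j$ is*
$$\varphi_j(M)=\max_{0\le v\le T}Q^j_v(M),\qquad Q_v^j(M)=D_v-\sum_{e\le j,\ t_e\le v}k_e(M).$$
*The weight of level $j$ is $\omega_j=\theta_{j+1}-\theta_j$, where $\theta_0=0$ and $\theta_{L+1}=\theta_L$.*

The total weight of a range of consecutive levels is a difference of two costs, so it is available in constant time.

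**Property 2** *The value $M$ is feasible if and only if $\varphi_L(M)=0$. In that case the minimum operating cost is*
$$V(M)=\sum_{j=0}^L\omega_j\varphi_j(M).$$
*For a given $M$, the value $V(M)$ and, if $M$ is feasible, an optimal plan can be computed in time $O(T\log T)$.*

**Proof.** Consider a network with an arc of capacity $k_e(M)$ from an origin to period $t_e$ for each open source $e$. Add uncapacitated arcs $t\to t+1$, and an arc of capacity $d_t$ from each period $t$ to a sink.

A finite cut has the periods $v+1,\dots,T$ on the side of the origin, for some $v$, and its capacity is $D_T-Q_v^j$. The first $j$ sources can thus deliver $D_T-\varphi_j$ units and no more. This gives the feasibility criterion. It also shows that a plan taking $u_e$ units from source $e$ costs
$$\sum_e\theta_eu_e=\sum_j\omega_j\sum_{e>j}u_e\ \ge\ V(M).$$

Now open the sources one by one, and restore a maximum flow each time by simple augmenting paths. Such paths never decrease the flow on an arc leaving the origin. Hence the first $j$ sources keep delivering exactly $D_T-\varphi_j$, and the plan $u_e=\varphi_{e-1}-\varphi_e$ attains the bound. A segment tree supporting range additions and maximum queries yields all the $\varphi_j$ in time $O(T\log T)$. □

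We use the same formula to define the continuous function $V$ on all of $[0,\bar M]$.

**Property 3** *Let $\Gamma\subset[0,\bar M]$ be a sorted set of size polynomial in $T$, containing $0$ and $\bar M$. Suppose that every $\varphi_j$ is affine between consecutive points of $\Gamma$, and that the slopes of $V$ on these intervals are known. Then energy-LSP can be solved in time $O(|\Gamma|+T\log T)$, with $O(|\Gamma|+T)$ evaluations of $f$.*

**Proof.** We obtain $V$ everywhere from $V(\bar M)$ and the slopes. The function $\varphi_L$ is non-negative and non-increasing. Its first zero $M_{\min}$, if there is one, therefore belongs to $\Gamma$. We find it by binary search, with $O(T)$ time per test.

Between consecutive points of $\Gamma\cup\{N_1,\dots,N_T\}$, the function $g+V$ is concave on the integers. Its minimum over the integers of $[M_{\min},\bar M]$ is thus reached at the floor or the ceiling of one of these points. One pass evaluates all these candidates, and Property 2 gives the plan. □

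### 4.3 Description of the algorithm

Assume now that production costs are non-speculative and that $B_t\in\{0,\infty\}$. The costs $b_t$ are arbitrary. We break ties so that production sources open in the order $T,T-1,\dots,1$.

At level $j$, let $r_j+1$ be the first period with an open subcontracting source, with $r_j=T$ if there is none. Let $l_j$ be the minimum of $r_j$ and the number of closed production sources. Both $l_j$ and $r_j$ are non-increasing in $j$. Put $P_v(M)=D_v-\sum_{t\le v}K_t(M)$.

We have $Q_v^j\le0$ for $v>r_j$, and $Q_v^j=D_v\le D_{l_j}$ for $v\le l_j$. Hence
$$\varphi_j=D_{l_j}-P_{l_j}+\max_{l_j\le v\le r_j}P_v. \tag{6}$$
We shall decrease $M$ from $\bar M$ to $0$ and follow a maximizer in every *window* $[l_j,r_j]$. The main point is that $O(T)$ events suffice for all the windows together.

**Comparing two periods.** For $u\le v$, the difference $P_v-P_u$ is non-increasing in $M$. Let $\kappa(u,v)$ be the smallest $M\in[0,\bar M]$ with $P_v\le P_u$, or $\bar M$ if there is none. For $0<M<\bar M$, we have $P_v>P_u$ exactly when $M<\kappa(u,v)$.

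**Property 4** *After $O(T\log T)$ preprocessing, $\kappa(u,v)$ can be computed in time $O(\log T)$.*

**Proof.** Build a balanced tree on the sorted values $G_t$. In version $v$ of the tree, each node stores the sums of $U_t$ and of $U_tG_t$ over the periods $t\le v$ below it. Path copying [Driscoll et al., 1989] builds all versions in time $O(T\log T)$.

Subtracting version $u$ from version $v$ gives these sums for the periods $u<t\le v$. Along a descent, we can thus evaluate $\sum_{u<t\le v}K_t$ at each splitting value in constant time, and compare it with $D_v-D_u$. The descent ends in an interval on which this sum is affine. It remains to solve a linear equation. □

**Grouping the levels.** The first level $j$ not yet assigned opens a group with *pivot* $\pi=l_j$. The group receives all subsequent levels $j'$ with $r_{j'}\ge\pi$, so all its windows contain $\pi$. The *span* of the group is the union of its windows.

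Let $\pi_1>\pi_2>\dots$ be the pivots. The span of group $i$ lies in $[\pi_{i+1},\pi_{i-1}]$, where a missing pivot is read as $0$ on the left and as $T$ on the right. The spans therefore have total length at most $2T$.

Fix a group and a value $0<M<\bar M$.

**Definition 2** *An index $v\le\pi$ of the span is a left record if $P_v\ge P_u$ for all $u\in[v,\pi]$. An index $v\ge\pi$ of the span is a right record if $P_v>P_u$ for all $u\in[\pi,v)$.*

Let $v_j^-$ be the first left record that is at least $l_j$. It maximizes $P$ on $[l_j,\pi]$. Let $v_j^+$ be the last right record that is at most $r_j$. It maximizes $P$ on $[\pi,r_j]$.

**Property 5** *There are numbers $\alpha_v,\beta_v$ such that $v<\pi$ is a left record exactly when $M\ge\alpha_v$, and $v>\pi$ is a right record exactly when $M<\beta_v$. They can be computed in time $O(\log T)$ per index of the span.*

**Proof.** List the indices $v\le\pi$ of the span, and give each $v<\pi$ the key $\kappa(v,\mathrm{next}(v))$. Using a heap, repeatedly delete the index with the largest key and update the key of its predecessor. When $v$ is deleted, let $\alpha_v$ be the smallest key deleted so far, including its own.

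Fix $M$. As long as the deleted keys exceed $M$, the deleted indices are not left records. Consider the first moment when all remaining keys are at most $M$. The list then contains all the left records, and $P$ is non-increasing along it. Every $u\le\pi$ is dominated by the first left record at or after $u$. Hence every member of the list is a left record, which proves the claim for $\alpha_v$.

For $\beta_v$, list the indices $v\ge\pi$ with keys $\kappa(\mathrm{prev}(v),v)$, delete the smallest key each time, and take the running maximum. Indices deleted with a key at most $M$ are not right records. Once all keys exceed $M$, $P$ is strictly increasing along the list. Every $u\ge\pi$ is dominated by the last right record at or before $u$, so all members of the list are right records. □

**Sweeping a group.** Level $j$ is *on the right* if $P_{v_j^+}>P_{v_j^-}$, and we then set $v_j=v_j^+$. Otherwise it is *on the left*, and $v_j=v_j^-$.

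The quantity $\max_{\pi\le v\le r_j}(P_v-P_\pi)$ is non-increasing in both $M$ and $j$. The quantity $\max_{l_j\le v\le\pi}(P_v-P_\pi)$ is non-decreasing in both. The levels on the right thus form an initial segment of the group, and this segment grows as $M$ decreases.

We store the two sets of records in balanced search trees. Initially, all indices $v\le\pi$ are left records, $\pi$ is the only right record, and all levels are on the left, so that $v_j=l_j$. We then visit, in decreasing order, the intervals $(M'',M')$ between consecutive distinct values among $0$, $\bar M$, the $\alpha_v$ and the $\beta_v$. For each interval we proceed as follows.

1. Delete each left record $v$ with $\alpha_v=M'$. The levels on the left with $\mathrm{prev}(v)<l_j\le v$ move from $v$ to $\mathrm{next}(v)$.
2. Insert each right record $v$ with $\beta_v=M'$. The levels on the right with $v\le r_j<\mathrm{next}(v)$ move from $\mathrm{prev}(v)$ to $v$.
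3. Let $j$ be the first level on the left, if any, and let $\kappa=\kappa(v_j^-,v_j^+)$. If $\kappa>M''$, level $j$ moves from $v_j^-$ to $v_j^+$ at $M=\min\{\kappa,M'\}$, and we repeat this step. Otherwise we go to the next interval.

Here prev and next denote neighbours in the current set of records, and a missing neighbour imposes no condition. Step 3 is correct because the records are fixed inside the interval and the levels change side in order.

Each *move* takes a range of consecutive levels from some index $v$ to some $v'\ge v$. Since $l_j$ and $r_j$ are monotone, this range and its total weight $\Omega$ are found by binary search. Each index causes at most one move in steps 1 and 2, and each level at most one in step 3. There is at most one unsuccessful test per interval. Over all groups, we obtain $O(T)$ moves in time $O(T\log T)$.

**Computing the slopes.** Let $\Gamma$ consist of $0$, $\bar M$, the $G_t$ and the values of $M$ at which moves occur. By (6), every $\varphi_j$ is affine between consecutive points of $\Gamma$, and
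$$-V'(M)=\sum_t\mu_t\varepsilon_t,\qquad \mu_t=\sum_{j:\ l_j<t\le v_j}\omega_j,$$
where $\varepsilon_t=U_t$ if $M<G_t$, and $\varepsilon_t=0$ otherwise.

We process all events by decreasing $M$, starting from $\mu=\varepsilon=0$. A move adds $\Omega$ to $\mu_t$ for $v<t\le v'$, and so increases $-V'$ by $\Omega\sum_{v<t\le v'}\varepsilon_t$. Crossing $G_t$ sets $\varepsilon_t=U_t$, and increases $-V'$ by $U_t\mu_t$. Two binary indexed trees [Fenwick, 1994] perform each of these operations in time $O(\log T)$. Property 3 now yields our first result.

**Theorem 1** *Under (A1) and (A2), energy-LSP with non-speculative production costs and $B_t\in\{0,\infty\}$ for all $t$ can be solved in time $O(T\log T)$, with $O(T)$ evaluations of $f$.*

For $B_t=0$ and $U_t=U$, this contains both cases of Theorem 2 of Rapine et al. [2018a]. Since $V$ is obtained on a real interval, the algorithm also solves the continuous problem of Atamtürk and Hochbaum [2001]. It suffices to take $p_t=w_t=0$ and $U_t=1$, and to minimize $f+V$ over the feasible points of $\Gamma$.

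### 4.4 Illustrative example

Take the demands $d=(10,12,6,20,8,14)$ used by Rapine et al. [2018a], with $U_t=h_t=1$ and $c_t=p_t=w_t=0$. Allow subcontracting in period 4 only, at cost $b_4=1.5$. The windows of levels $0,\dots,7$ are
$$[6,6],\ [5,6],\ [4,6],\ [3,6],\ [2,6],\ [2,3],\ [1,3],\ [0,3].$$
Their weights are $1,1,1,1,\frac12,\frac12,1,0$. The first five levels have pivot 6, and the last three have pivot 2. The last window gives $M_{\min}=11$. For $M\ge11$, the holding and subcontracting cost is
$$(20-M)^++(14-M)^++(13-M)^++(12-M)^+.$$
With $f(y)=2.5y$, the optimum is $M=13$, for a total cost of $40.5$.

## 5 Energy consumed by both start-ups and production

In this section there is no subcontracting, and $U_t=U$, $p_t=p>0$ and $w_t=w>0$ are stationary.

### 5.1 Case with stationary $E$: NP-hardness

We reduce from the following problem. Given positive integers $a_1\ge\dots\ge a_{T-1}$, $k$ and $A$, do exactly $k$ of the numbers sum to $A$? It is NP-complete, since it contains Partition with two parts of equal cardinality [Garey and Johnson, 1979].

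Discard the numbers larger than $A$, add $A$ to the others, and replace $A$ by $(k+1)A$. We may then assume that $a_1\le2a_{T-1}$, that $a_1\le A$, and that any $k+1$ of the numbers sum to more than $A$. We write $a(S)=\sum_{t\in S}a_t$, and set
$$\sigma=3T^2,\qquad H=\sigma A+T^2,\qquad q=4H,\qquad W_t=\sigma a_t\ \ (t<T),\qquad W_T=3H.$$
Note that $0<W_t<q$.

As the energy parameters may not depend on time, we encode all the $W_t$ in the single number $E$.

**Property 6** *One can compute in polynomial time an integer $E\in[q^T,2q^T)$ such that the sequence $\psi_0=E$, $\psi_t=\psi_{t-1}-\lfloor\psi_{t-1}/q\rfloor$ satisfies $\psi_{t-1}\equiv-W_t\pmod q$ for $t=1,\dots,T$.*

**Proof.** By induction on $u\le t$, adding $iq^t$ to $\psi_0$ adds $i(q-1)^uq^{t-u}$ to $\psi_u$. Modulo $q$, this leaves $\psi_0,\dots,\psi_{t-1}$ unchanged and adds $(-1)^ti$ to $\psi_t$. Start from $\psi_0=q^T$. For $t=0,\dots,T-1$ in turn, choose $i\in\{0,\dots,q-1\}$ so that $\psi_t\equiv-W_{t+1}$. □

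**The instance.** Take $U=p=1$, $w=q-1$, $E_t=E$, $f=0$ and $c_t=0$. Define a reference schedule by
$$m_t^\circ=E-\psi_t,\qquad y_t^\circ=\lfloor\psi_{t-1}/q\rfloor.$$
It starts, in each period, as many machines as possible while still running all machines at full capacity. We have $m_t^\circ\ge m_1^\circ\ge q$ for $t\ge1$. The only positive demand is
$$d_T=\sum_{t=1}^T m_t^\circ-\sigma A.$$

Let $\lambda_t=a_1/a_t-1\in[0,1]$ for $t<T$, and $\lambda_T=\Lambda=\sigma(ka_1+1)$. This sequence is non-decreasing and $\lambda_1=0$. Set $h_t=\lambda_{t+1}-\lambda_t$ for $t<T$, and $h_T=0$. The instance has polynomial size.

A plan with $\sum_t x_t=d_T$ costs $\Lambda d_T-\sum_t\lambda_tx_t$. The following condition is therefore an upper bound on the cost:
$$\sum_t\lambda_t(x_t-m_t^\circ)\ \ge\ \Lambda k-\sigma(ka_1-A). \tag{7}$$

For any schedule, let $\delta_t=y_t-y_t^\circ$ and $\Delta_t=m_t-m_t^\circ$. Let $\xi_t=m_t+wy_t-E$ be the additional energy that would be needed to run all machines at full capacity. Property 6 gives $qy_t^\circ-\psi_{t-1}=W_t-q$, and hence
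$$\xi_t=W_t+q(\delta_t-1)+\Delta_{t-1}. \tag{8}$$
Constraints (2) and (3) together read
$$x_t\le\bar x_t:=m_t^\circ+\Delta_t-\xi_t^+.$$

Suppose that $\delta$ is the indicator vector of a set $S\subseteq\{1,\dots,T-1\}$ with $|S|=k$. By (8), $\xi_t<0$ for $t\notin S$, and $\xi_t=\sigma a_t+\Delta_{t-1}$ for $t\in S$. Thus $\bar x_t-m_t^\circ$ equals $\Delta_t\in[0,k]$ outside $S$, and $1-\sigma a_t$ on $S$. Using $\lambda_ta_t=a_1-a_t$, we obtain
$$\sum_t\bar x_t=d_T+\sigma\big(A-a(S)\big)+r, \tag{9}$$
$$\sum_t\lambda_t(\bar x_t-m_t^\circ)=\Lambda k-\sigma\big(ka_1-a(S)\big)+r', \tag{10}$$
for some $r,r'\in[0,T^2]$.

**Property 7** *A feasible plan satisfying (7) exists if and only if some set $S$ with $|S|=k$ has $a(S)=A$.*

**Proof.** Given such a set, use the schedule above. Every $\bar x_t$ is at least $q-H\ge r$. Produce $\bar x_1-r$ in period 1 and $\bar x_t$ in the other periods. The plan meets the demand by (9). It satisfies (7) by (10), because $\lambda_1=0$.

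Conversely, consider a feasible plan satisfying (7), and let $\Xi=\sum_t\xi_t^+$. Since $\sum_t\bar x_t\ge d_T$,
$$0\le\Xi\le\sigma A+\sum_t\Delta_t. \tag{11}$$

*Step 1: $\delta_t\le1$ for all $t$, and $\delta_T\le0$.* Equation (8) can be written
$$q\Delta_t=(q-1)\Delta_{t-1}+\xi_t+q-W_t.$$
Hence $\Delta_t\le\Delta_{t-1}^++1+\xi_t^+/q$, and so $\Delta_t\le T+\Xi/q$ for all $t$. By (11), $\Xi\le H+T\Xi/q\le H+\Xi/2$, which gives $\Xi<q$. As $\Delta_t$ is an integer, $\Delta_t\le T$.

Returning to (11), we get $\Xi\le H$ and $\Delta_t\ge-H$. Then (8) yields $q(\delta_t-1)\le2H-W_t$. The right-hand side is less than $q$, and it is negative for $t=T$.

*Step 2: $\Delta_T\ge k$.* The left-hand side of (7) is at most $\sum_t\lambda_t\Delta_t\le\Lambda\Delta_T+T^2$. If $\Delta_T\le k-1$, this is at most $\Lambda k-\sigma ka_1-\sigma+T^2$, which contradicts (7).

*Step 3: conclusion.* Let $S=\{t:\delta_t=1\}$. By Steps 1 and 2, $T\notin S$, $|S|\ge k$, and $\Delta_t\ge\Delta_T-T\ge-T$ for all $t$. By (8), $\xi_t\ge\sigma a_t-T$ for $t\in S$. Therefore
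$$\sigma a(S)\le\Xi+T^2\le\sigma A+2T^2<\sigma(A+1).$$
Thus $a(S)\le A$, which forces $|S|=k$. Since $\Delta_T\ge k$, we have $\delta_t=0$ outside $S$. Equation (10) now applies, and with (7) it gives $\sigma a(S)+T^2\ge\sigma A$. Hence $a(S)=A$. □

**Theorem 2** *Energy-LSP without subcontracting is NP-hard, even if $U=p=1$, the parameters $w$ and $E$ are stationary, start-up and production costs are null, and only the last period has a positive demand.*

The costs of these instances are non-speculative, and the only time-dependent costs are the holding costs. The hardness is in the ordinary sense. The number of machines is exponential, which is consistent with the algorithms of Rapine et al. [2018b].

### 5.2 Case with time-varying $E_t$: exceeding the limit by less than one start-up

Let $f$ be linear and the costs non-speculative. Put $\rho=w/p$, $F_t=E_t/p$, $R_t=F_1+\dots+F_t$ and $X_t=x_1+\dots+x_t$. Summing (3) gives $\rho m_t\le R_t-X_t$. Every feasible plan with $M$ machines therefore satisfies
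$$X_t\ge D_t,\qquad X_T=D_T,\qquad 0\le x_t\le\min\{UM,\ F_t,\ (U/\rho)(R_t-X_t)\}. \tag{12}$$
Let $\mathrm{LP}(M)$ be the problem of minimizing $f(M)+\sum_t\tilde c_tx_t$ subject to (12).

**Property 8** *If $\mathrm{LP}(M)$ is feasible, an optimal solution is given by $X_T^*=D_T$ and*
$$X^*_{t-1}=\max\{D_{t-1},\ X_t^*-UM,\ X_t^*-F_t,\ X_t^*-(U/\rho)(R_t-X_t^*)\}.$$

**Proof.** The right-hand side is non-decreasing in $X_t^*$. By backward induction, every feasible $X$ satisfies $X\ge X^*$. This gives $X_0^*=0$ and $X_t^*\le X_t\le R_t$. The latter inequality implies $X_{t-1}^*\le X_t^*$, so $X^*$ is feasible. It is optimal because
$$\sum_t\tilde c_tx_t=\tilde c_TD_T+\sum_{t<T}(\tilde c_t-\tilde c_{t+1})X_t$$
has non-negative coefficients. □

We can thus solve $\mathrm{LP}(M)$, or detect its infeasibility, in time $O(T)$. Feasibility is monotone in $M$, and the optimal value is convex in $M$. Two binary searches find the best integer $M\le\bar M$. If no such $M$ is feasible, the original instance is infeasible too. Otherwise the value found is a lower bound on its optimum.

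For this $M$, put $\hat m_t=\min\{M,(R_t-X_t^*)/\rho\}$. By (12), we have $x_t\le U\hat m_t$ and
$$0\le\rho(\hat m_t-\hat m_{t-1})\le F_t-x_t.$$
Take $m_t=\lceil\hat m_t\rceil\le M$. Over any range of consecutive periods, this rounding adds less than one start-up. If $U$ and all $d_t$ and $F_t$ are integer multiples of $\rho$, then so are all $X_t^*$, and no rounding occurs.

**Theorem 3** *Suppose that $U$, $p>0$ and $w>0$ are stationary, $f$ is linear, costs are non-speculative and there is no subcontracting. In time $O(T\log(\bar M+2))$, one can either certify infeasibility or find a plan with the following properties. It satisfies (1), (2), (4) and (5), and costs no more than any feasible plan. Over every range of consecutive periods, it exceeds the available energy by less than $w$. If $U$ and all $d_t$ and $E_t/p$ are integer multiples of $w/p$, the plan is feasible and optimal.*

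By Theorem 2, no polynomial algorithm can avoid this excess on all instances, unless P = NP.

## 6 Extension to more general cost functions

### 6.1 Speculative costs and capacitated subcontracting

We return to (A1) and (A2), with arbitrary $c_t$, $h_t$, $b_t$ and $B_t$. Sections 4.1 and 4.2 still apply, but the open sources no longer define windows.

Build a balanced binary tree on the indices $0,\dots,T$. An internal node $I$ is a range of indices, with left child $I^-$ and right child $I^+$. Let $\pi_I$ be the last index of $I^-$. A source $e$ is *inside* $I$ if $\min I<t_e\le\max I$. Define
$$Y_I^j=\max_{v\in I^-}Q_v^j-Q^j_{\pi_I},\qquad Z_I^j=\max_{v\in I^+}Q_v^j-Q^j_{\pi_I}.$$
These functions depend only on the open sources inside $I$. The function $Y_I^j$ is non-decreasing in both $M$ and $j$, and $Z_I^j$ is non-increasing in both.

The *threshold* $\gamma_I^j$ is the smallest $M\in[0,\bar M]$ with $Y_I^j\ge Z_I^j$, or $\bar M$ if there is none. It is non-increasing in $j$, and it changes only when a source inside $I$ opens.

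**Property 9** *Let $\Gamma$ consist of $0$, $\bar M$, the $G_t$ and all the thresholds. Then $|\Gamma|=O(T\log T)$, and every $\varphi_j$ is affine between consecutive points of $\Gamma$.*

**Proof.** Each source is inside $O(\log T)$ nodes, which gives the bound. For $0<M<\bar M$, descend from the root, going to $I^+$ if $M<\gamma_I^j$ and to $I^-$ otherwise. This descent reaches a maximizer of $Q_v^j$. Between consecutive points of $\Gamma$, the leaf reached is constant and all capacities are affine. □

The Appendix computes $\Gamma$ and the slopes of $V$ in time $O(T\log^2T)$. With Property 3, we obtain the following result.

**Theorem 4** *Under (A1) and (A2), energy-LSP with arbitrary non-negative linear production, holding and subcontracting costs, and arbitrary subcontracting capacities, can be solved in time $O(T\log^2T)$, with $O(T\log T)$ evaluations of $f$.*

Lost sales are covered by taking $B_t=d_t$ and letting $b_t$ be the penalty.

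### 6.2 Concave start-up costs with arbitrary energy limits

We now keep (A1) and drop (A2). Consider a Subset Sum instance with positive integers $a_1,\dots,a_k$, $k\ge2$, and target $A\le\sum_ia_i$. Put $T=2k$ and, for $i\le k$, $\tau_i=T+1-i$. Let
$$\Pi=\prod_i\tau_i,\qquad R=\Pi\sum_ia_i,\qquad N=4TR.$$
Take $U=w=1$, $p=0$, null unit costs and no subcontracting. Set $E_i=iN+\Pi a_i/\tau_i$ for $i\le k$, and $E_t=0$ afterwards.

Let $f(0)=0$. For $y\ge1$, let $f$ interpolate the points $(E_i,\tau_iE_i)$ linearly, with the first segment prolonged down to $y=1$, and let $f$ be constant beyond $E_k$. The slope between $E_{i-1}$ and $E_i$ differs from $T+2-2i$ by at most $(T+1)R/(N-R)<1$. The slopes are therefore positive and decreasing, and the first is less than $\tau_1$.

It follows that $f$ is concave and non-decreasing, and that $f(y)/y$ is strictly decreasing for $y\ge1$. Hence $f(y)\ge\tau_iy$ for all integers $0\le y\le E_i$, with equality exactly when $y\in\{0,E_i\}$.

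A schedule can produce up to $\sum_i\tau_iy_i$ units in total. Let the only positive demand be $d_T=N\zeta+\Pi A$, where $\zeta\ge0$ is an integer. A plan of cost at most $d_T$ exists if and only if $\sum_{i\in S}\tau_iE_i=d_T$ for some set $S$. Since $R<N$, this equation means that $\sum_{i\in S}i\tau_i=\zeta$ and $a(S)=A$. Trying $\zeta=0,\dots,kT^2$ thus decides Subset Sum.

**Theorem 5** *Unless P = NP, there is no polynomial time algorithm for energy-LSP with $p=0$, $U=w=1$, time-varying $E_t$ and a stationary piecewise linear concave start-up cost, even with null unit costs and no subcontracting.*

## 7 Conclusion and perspectives

Under (A1) and (A2), neither subcontracting nor speculative linear costs prevent energy-LSP from being solved in near-linear time. Unless P = NP, neither assumption can be dropped. In particular, letting both activities consume energy makes the problem NP-hard, even with stationary energy parameters.

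We do not know whether the bound of Theorem 4 can be lowered to $O(T\log T)$. Another question is whether the stationary problem of Section 5.1 admits an approximation scheme that is polynomial in the input length and respects the energy limits exactly. Machines that consume energy while idle are also outside the scope of our algorithms.

## Appendix: Implementation for general linear costs

### A.1 Computing the thresholds

We open the sources in order and drop the index $j$ of the current level. At level 0, $\gamma_I=\bar M$ if $D_{\max I}>D_{\pi_I}$, and $\gamma_I=0$ otherwise. Each internal node $I$ stores the following data.

* Its threshold $\gamma_I$ and, if $0<\gamma_I<\bar M$, the value $\eta_I=Y_I(\gamma_I)=Z_I(\gamma_I)$. In that case $\max_{v\in I}Q_v=Q_{\pi_I}+\eta_I$ at $M=\gamma_I$.
* The *pieces* into which $[0,\bar M]$ is cut by the values $G_t$ of the production sources inside $I$. One of them is the current piece $[M^-,M^+]$. It is initially the highest one, and it always satisfies $\gamma_I\le M^+$.
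* A copy of the subtree of $I$. Each leaf $v>\min I$ holds the affine function that equals $Q_v-Q_{v-1}$ on the current piece, and the leaf $\min I$ holds $0$. Internal nodes hold the sums of their children.

A source inside $I$ changes one leaf of the copy when it opens, and at most one more when the current piece passes below its value $G_t$. Each change takes time $O(\log T)$. During a descent in the copy, we keep the sum of the leaves to the left of the current node. This gives $Q_{\pi_{I'}}-Q_{\pi_I}$ at a node $I'$, or $Q_v-Q_{\pi_I}$ at a leaf $v$, in constant time per step.

When a source opens, we update the nodes that it is inside, from the bottom up. For a node $I$, this takes two stages.

**Stage 1: locating the piece.** While $M^->0$ and $Y_I(M^-)\ge Z_I(M^-)$, move to the next lower piece. A test takes time $O(\log T)$: two descents guided by the thresholds find maximizers in $I^-$ and $I^+$, and the copy evaluates them. At the end of this stage, $\gamma_I\in[M^-,M^+]$.

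**Stage 2: searching within the piece.** We maintain an interval $[lo,hi]$ of positive length that contains $\gamma_I$, initially $[M^-,M^+]$. We also maintain nodes $I_1$ and $I_2$, initially $I^-$ and $I^+$. For every $M\in[lo,hi]$, the node $I_1$ contains a maximizer of $Q_v$ over $I^-$, and $I_2$ contains one over $I^+$. Each iteration applies the first of the following cases that holds.

*Case 1.* One of $I_1,I_2$ is internal and its threshold lies outside $(lo,hi)$. Replace it by its left child if the threshold is at most $lo$, and by its right child otherwise. The invariant is preserved, by continuity at the endpoints.

*Case 2.* Both nodes are leaves. Then $Y_I$ and $Z_I$ are known affine functions on $[lo,hi]$. The threshold $\gamma_I$ is the first point of this interval where $Y_I\ge Z_I$, or $hi$ if there is none. The search stops.

*Case 3.* Let $M_1$ and $M_2$ be the thresholds of $I_1$ and $I_2$, a leaf taking the value of the other node. Both lie in $(lo,hi)$. We obtain $Y_I(M_1)$ and $Z_I(M_2)$ in constant time from the copy and the stored values $\eta$.

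If $Y_I(M_1)\ge Z_I(M_2)$, monotonicity gives $Y_I\ge Z_I$ at $\max\{M_1,M_2\}$, and this point becomes $hi$. Otherwise $Y_I<Z_I$ at $\min\{M_1,M_2\}$, and this point becomes $lo$. In both situations, the next iteration falls under Case 1.

Stage 2 thus takes time $O(\log T)$. One more evaluation as in Stage 1 gives $\eta_I$ when it is needed. Since the current piece only moves downwards, node $I$ costs $O(\log T)$ per source inside it. The total time is $O(T\log^2T)$.

### A.2 Computing the slopes

The sources inside $I$ cut the levels into *epochs* $[j',j'')$. Here $j'$ is $0$ or a source inside $I$, and $j''$ is the next such source or $L+1$. The threshold of $I$ is constant on an epoch.

We sweep $M$ downwards and keep a pointer $\ell_I$ at each node, initially $0$. When $M$ reaches the threshold of the epoch $[j',j'')$, the pointer advances from $j'$ to $j''$. Tied epochs of the same node are processed by increasing $j'$, and other ties in any order.

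Let $v_j$ be the leaf reached from the root by going right at $I$ exactly when $j<\ell_I$. Let $\varepsilon_e=U_{t_e}$ if $e$ is a production source whose value $G_{t_e}$ has been crossed, and $\varepsilon_e=0$ otherwise. We maintain
$$S=\sum_j\omega_j\sum_{e\le j,\ t_e\le v_j}\varepsilon_e,$$
which is initially $0$. Between consecutive points of $\Gamma$, we have $j<\ell_I$ exactly when $M<\gamma_I^j$. The proof of Property 9 then shows that $V'=-S$.

The levels that reach a given node form a range, which we compute from the root in time $O(\log T)$. At a node $I$, clamp $\ell_I$ to the current range, then pass the lower part of the range to $I^+$ and the upper part to $I^-$. In particular, $v_j$ is non-increasing in $j$.

Each node $I$ also keeps a binary indexed tree over its periods, containing $\varepsilon_e$ for the sources $e\le\ell_I$ inside $I$. There are two kinds of events.

**The pointer of $I$ advances from $j'$ to $j''$.** The affected levels are those of $[j',j'')$ that reach $I$. Let $\Omega$ be their total weight. No pointer of a descendant of $I$ lies strictly between $j'$ and $j''$, because a source inside a descendant is also inside $I$. All affected levels therefore move from the same leaf $v\in I^-$ to the same leaf $v'\in I^+$, which two descents find. Hence $S$ increases by
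$$\Omega\sum_{e\le j',\ v<t_e\le v'}\varepsilon_e.$$
We read this sum from the binary indexed tree of $I$, and then insert source $j''$ into it if $j''\le L$. The event takes time $O(\log T)$.

**The sweep crosses $G_t$.** Let $e$ be the production source of period $t$. Then $S$ increases by $U_t$ times the total weight of the levels $j\ge e$ with $v_j\ge t$. The levels with $v_j\ge t$ are those below the upper end of the range of leaf $t$, so this weight is found in time $O(\log T)$. Updating $\varepsilon_e$ in $O(\log T)$ binary indexed trees takes time $O(\log^2T)$.

There are $O(T\log T)$ events of the first kind and $T$ of the second. Sorting and processing them takes time $O(T\log^2T)$, which completes the proof of Theorem 4.
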